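# On a Short Proof of the Decomposition Theorem for Scale-Limited Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Kuo proved that a wavelet subspace is the orthogonal sum of two parts. One is spanned by the extended eigenfunctions of a time-concentration operator, and the other consists of the signals that vanish on the observation interval. We give a short, self-contained proof for any square-integrable scaling function with orthonormal translates, any scale and any bounded interval $[-T,T]$. It uses orthogonal projection, the Cauchy–Schwarz inequality and Parseval's identity. No theorem on compact operators is invoked, and no subsequence is extracted. The discrete-time decomposition and the convergence of the extrapolation algorithm for noise-free data follow in a few lines.

## 1 Introduction

A band-limited signal is determined by its values on any interval. The prolate spheroidal wave functions of Slepian and Pollak [10] make this explicit, since they span the band-limited space and the coefficients of a signal can be computed from the observed segment. They also explain the convergence of the Papoulis–Gerchberg (PG) extrapolation algorithm [3], [7].

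Xia, Kuo and Zhang [12] carried this theory over to wavelet subspaces, whose members are called scale-limited signals. Here a nonzero signal may vanish on the whole observation interval, and the analogues of the prolate functions need not span the space. The main theorem of Lin and Kuo [5, Theorem 1] says that the signals orthogonal to these functions are exactly those that vanish on the interval.

The proof in [5] has four stages. The concentration operator is shown to be compact by finite-rank approximation. The spectral theorem then supplies an eigenbasis on the interval. Double orthogonality relations are taken from [12]. Finally, two expansions are compared, separately for positive and for zero eigenvalues.

The shortest route that we know from the literature streamlines these stages but keeps the first two. Shapiro [9] obtained Bergman's doubly orthogonal systems by applying the spectral theorem to a compact operator built from restriction; see also [4] and [1, Proposition 5]. Closest to our setting, Führ and Xian [2, Lemma 5] showed that the concentration operator of a shift-invariant space is Hilbert–Schmidt, and hence compact, with no regularity assumption on the generators. Their lemma and the spectral theorem quickly give the decomposition. This route is brief only because the work lies in the quoted theorems. Indeed, the decomposition is equivalent to the completeness of the eigenfunctions, as we explain in Section 2.

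In this paper we prove the decomposition directly. Among the unit signals orthogonal to the eigenfunctions, take a sequence whose energy in the interval approaches the supremum. One use of the Cauchy–Schwarz inequality shows that, if the supremum is positive, the sequence tends weakly to zero. Parseval's identity then forces its energy in the interval to zero, a contradiction. This removes the finite-rank approximation, the theorem that a limit of compact operators is compact, and the construction of eigenfunctions from convergent subsequences. Completeness and double orthogonality become consequences. The continuity and finiteness of the reproducing kernel, assumed in [5], are not needed.

Our contribution is this shortened proof, and its individual devices are known. Lemma 1 is a case of estimate (6) in [2]. Maximizing sequences and the Cauchy–Schwarz inequality for nonnegative forms are standard in the treatment of symmetric operators [8]. Playing a weakly null sequence of approximate eigenvectors against complete continuity is the idea behind Weyl's criterion for the essential spectrum [11], [8].

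Section 2 contains the whole proof of the main theorem. The discrete-time case is treated in Section 3 and the extrapolation algorithm in Section 4. Section 5 concludes.

## 2 Decomposition of Continuous-time Scale-limited Signals

Let $\phi\in L^2(\mathbf R)$ have orthonormal integer translates, and fix $J\in\mathbf Z$ and $0<T<\infty$. Scalars may be real or complex, and functions that agree almost everywhere are identified. The scale-limited space $\mathcal P_J$ is the closed subspace of $L^2(\mathbf R)$ with orthonormal basis

$$\phi_{Jm}(t)=2^{J/2}\phi(2^Jt-m),\qquad m\in\mathbf Z.$$

We identify $L^2[-T,T]$ with the space $\mathcal P_T$ of functions that vanish outside $[-T,T]$, so that $\mathcal P_T^\perp$ consists of those that vanish on $[-T,T]$. The orthogonal projections onto $\mathcal P_J$ and $\mathcal P_T$ are $\mathbf P_J$ and $\mathbf P_T$. Besides the inner product and norm of $L^2(\mathbf R)$, we use

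$$\langle f,h\rangle_T=\int_{-T}^{T}f(t)\overline{h(t)}\,dt,\qquad \|f\|_T^2=\langle f,f\rangle_T .$$

The wavelet structure enters only through the following estimate.

**Lemma 1** *We have $\sum_{m\in\mathbf Z}\|\phi_{Jm}\|_T^2\le\lceil 2^{J+1}T\rceil$.*

**Proof:** The $m$th term is the integral of $|\phi|^2$ over $[-2^JT-m,\;2^JT-m)$. These intervals cover each point at most $\lceil 2^{J+1}T\rceil$ times, and $\|\phi\|=1$. □

The scale-limited time-concentrated operator of [5] is $H=\mathbf P_T\mathbf P_J$, from $L^2(\mathbf R)$ to $\mathcal P_T$. Thus $HH^*g=\mathbf P_T\mathbf P_Jg$ for $g\in\mathcal P_T$. In each eigenspace of $HH^*$ with positive eigenvalue, choose an orthogonal basis. List all the chosen functions as $r_k$, $k\in\mathbf K$, with eigenvalues $\lambda_k>0$. We assume nothing about how many there are. As in [5, (2.7) and (2.8)], put

$$\hat r_k=\lambda_k^{-1}\mathbf P_Jr_k,\qquad \mathcal U_J=\text{closed linear span of }\{\hat r_k\}_{k\in\mathbf K}\subset\mathcal P_J. \tag{2.1}$$

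It is immediate from this definition that

$$\mathbf P_T\hat r_k=r_k,\qquad \langle f,\hat r_k\rangle=\lambda_k^{-1}\langle f,r_k\rangle_T\quad\text{for } f\in\mathcal P_J. \tag{2.2}$$

We work with the bounded operator $A=\mathbf P_J\mathbf P_T$ on $\mathcal P_J$, which satisfies

$$\langle Af,h\rangle=\langle f,h\rangle_T=\langle f,Ah\rangle,\qquad f,h\in\mathcal P_J. \tag{2.3}$$

**Lemma 2** *The operator $A$ maps $\mathcal U_J$ into itself. If $v\in\mathcal P_J$ and $Av=\lambda v$ with $\lambda>0$, then $v\in\mathcal U_J$.*

**Proof:** The first claim holds because $A\hat r_k=\mathbf P_Jr_k=\lambda_k\hat r_k$. For the second, $r=\mathbf P_Tv$ satisfies $\mathbf P_Jr=\lambda v$, and so $HH^*r=\lambda r$. Expand $r$ in those $r_k$ with $\lambda_k=\lambda$, and apply $\lambda^{-1}\mathbf P_J$. □

We can now prove the theorem of Lin and Kuo.

**Theorem 1** *Let $\phi\in L^2(\mathbf R)$ have orthonormal integer translates, let $J\in\mathbf Z$ and $0<T<\infty$, and let $\mathcal U_J^\perp$ be the orthogonal complement of $\mathcal U_J$ in $\mathcal P_J$. Then $\mathcal P_J=\mathcal U_J\oplus\mathcal U_J^\perp$ and*

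$$\mathcal U_J^\perp=\mathcal P_J\cap\mathcal P_T^\perp .$$

**Proof:** The direct sum holds because $\mathcal U_J$ is closed, and (2.2) gives $\mathcal P_J\cap\mathcal P_T^\perp\subset\mathcal U_J^\perp$. Suppose that the reverse inclusion fails. Then

$$\lambda=\sup\{\|f\|_T^2:\ f\in\mathcal U_J^\perp,\ \|f\|=1\}>0 .$$

Choose unit vectors $f_n\in\mathcal U_J^\perp$ with $\|f_n\|_T^2\to\lambda$, and set

$$S=\lambda I-A,\qquad \mathcal M=\{h\in\mathcal P_J:\ \langle f_n,h\rangle\to0\}.$$

Since the $f_n$ are bounded, $\mathcal M$ is a closed subspace. We claim that $\mathcal M=\mathcal P_J$.

Clearly $\mathcal M$ contains $\mathcal U_J$, and hence $S\,\mathcal U_J$ by Lemma 2. By (2.3) and the choice of $\lambda$, the Hermitian form $\langle f,Sh\rangle$ is nonnegative on $\mathcal U_J^\perp$. For $h\in\mathcal U_J^\perp$, the Cauchy–Schwarz inequality for this form gives

$$|\langle f_n,Sh\rangle|^2\le\big(\lambda-\|f_n\|_T^2\big)\,\langle h,Sh\rangle\to0 . \tag{2.4}$$

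Thus $\mathcal M$ contains the whole range of $S$. If $v\in\mathcal P_J$ is orthogonal to $\mathcal M$, then $Sv=0$ because $S$ is self-adjoint. Lemma 2 gives $v\in\mathcal U_J\subset\mathcal M$, so $v=0$. This proves the claim.

In particular, $\langle f_n,\phi_{Jm}\rangle_T=\langle f_n,A\phi_{Jm}\rangle\to0$ for every $m$. By (2.3) and Parseval's identity,

$$\|f_n\|_T^4=\langle Af_n,f_n\rangle^2\le\|Af_n\|^2=\sum_{m\in\mathbf Z}|\langle f_n,\phi_{Jm}\rangle_T|^2 . \tag{2.5}$$

The $m$th term tends to zero and is at most $\|\phi_{Jm}\|_T^2$, which is summable by Lemma 1. Hence the sum tends to zero, while the left side tends to $\lambda^2>0$. This is a contradiction. □

The proof is now complete, and the rest of the paper consists of consequences and comments.

Normalize the $r_k$ so that $\|r_k\|_T^2=\lambda_k$. They are mutually orthogonal, since $HH^*$ is self-adjoint. Taking $f=\hat r_l$ in (2.2) gives the double orthogonality relations of [12],

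$$\langle\hat r_l,\hat r_k\rangle=\delta_{kl},\qquad \langle\hat r_l,\hat r_k\rangle_T=\lambda_k\delta_{kl},$$

and in particular $\lambda_k\le1$. The projection of $f\in\mathcal P_J$ onto $\mathcal U_J$ is therefore

$$f^\dagger=\sum_{k\in\mathbf K}\lambda_k^{-1}\langle f,r_k\rangle_T\,\hat r_k , \tag{2.6}$$

which depends only on the observed segment. By Theorem 1, the scale-limited signals that agree with $f$ on $[-T,T]$ are exactly the members of $f^\dagger+\mathcal U_J^\perp$, and $f^\dagger$ is the one of least norm.

The completeness of the eigenfunctions, which is the starting point in [5], also follows. Let $g\in\mathcal P_T$ be orthogonal to every $r_k$, $k\in\mathbf K$. Then $\langle\mathbf P_Jg,\hat r_k\rangle=\langle g,r_k\rangle=0$, so Theorem 1 gives $HH^*g=\mathbf P_T\mathbf P_Jg=0$. Hence the $r_k$ and the null space of $HH^*$ together span $L^2[-T,T]$.

Conversely, assume this completeness and let $f\in\mathcal U_J^\perp$. By (2.2), $g=\mathbf P_Tf$ is then in the null space of $HH^*$. Hence $\mathbf P_Jg=H^*g=0$ and $\|f\|_T^2=\langle f,\mathbf P_Jg\rangle=0$. Quoting the spectral theorem for $HH^*$ thus amounts to quoting Theorem 1.

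An input such as Lemma 1 cannot be avoided, because the conclusion fails for general closed subspaces. Take $T=1$, and replace $\mathcal P_J$ by the space of functions that vanish outside $(0,1)\cup(2,3)$ and have the form

$$f(t)=\sqrt t\,a(t),\qquad f(t+2)=\sqrt{1-t}\,a(t),\qquad 0<t<1,$$

with $a\in L^2(0,1)$. The map $a\mapsto f$ is an isometry, and by (2.3) it turns $A$ into multiplication by $t$. This operator has no eigenfunctions, so the analogue of $\mathcal U_J$ is $\{0\}$. Yet no nonzero member of the space vanishes on $[-1,1]$.

Finally, [5] also writes $HH^*$ and $\hat r_k$ as integrals against the kernel $Q_J(s,t)=\sum_m\overline{\phi_{Jm}(s)}\,\phi_{Jm}(t)$, with $\phi$ real. These expressions agree with ours. By Lemma 1, applied for every $T$, the function $q=(\sum_m|\phi_{Jm}|^2)^{1/2}$ is locally square integrable. The partial sums of $Q_J(s,t)$ are bounded in modulus by $q(s)q(t)$. For $g\in\mathcal P_T$, dominated convergence therefore gives $\mathbf P_Jg(t)=\int_{-T}^Tg(s)Q_J(s,t)\,ds$ for almost every $t\in\mathbf R$.

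## 3 Decomposition of Discrete-time Scale-limited Signals

For sequences observed on a finite window, no wavelet structure is required. Let $\tilde{\mathcal P}_J$ be any closed subspace of $l^2(\mathbf Z)$, for example the space of scale-limited sequences in [5, Section 3]. Let $\tilde{\mathbf P}_J$ be the orthogonal projection onto it, and let $\mathbf T_N$ set to zero all samples with $|n|>N$. Define $\tilde{\mathcal U}_J$ as in (2.1), with $\tilde{\mathbf P}_J$ and $\mathbf T_N$ in place of $\mathbf P_J$ and $\mathbf P_T$.

**Theorem 2** *For every closed subspace $\tilde{\mathcal P}_J$ of $l^2(\mathbf Z)$ and every integer $N\ge0$, we have the orthogonal decomposition*

$$\tilde{\mathcal P}_J=\tilde{\mathcal U}_J\oplus\{x\in\tilde{\mathcal P}_J:\ x[n]=0\text{ for }|n|\le N\}.$$

**Proof:** Let $\{w_m\}$ be an orthonormal basis of $\tilde{\mathcal P}_J$. Bessel's inequality for the unit impulse at $n$ gives $\sum_m|w_m[n]|^2\le1$, so $\sum_m\|\mathbf T_Nw_m\|^2\le2N+1$. With this bound in place of Lemma 1, the proofs of Lemma 2 and Theorem 1 apply unchanged. □

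## 4 Convergence of the Generalized PG Algorithm

We return to the setting of Theorem 1 and put $\mathbf Q_T=I-\mathbf P_T$. Given the segment $g=\mathbf P_Tf$, the generalized PG algorithm of [12] is

$$f^{(0)}=g,\qquad f^{(l+1)}=\mathbf Q_T\mathbf P_Jf^{(l)}+g,\qquad l=0,1,2,\dots \tag{4.1}$$

Its convergence is known; see [5, Corollary 1], [6], and Youla's general theory of alternating projections [13]. We record that it follows from Section 2 by the computation that Papoulis [7] used for band-limited signals.

**Corollary 1** *Under the assumptions of Theorem 1, let $f\in\mathcal P_J$ and $g=\mathbf P_Tf$. The iterates (4.1) converge in $L^2(\mathbf R)$ to the projection $f^\dagger$ of $f$ onto $\mathcal U_J$, and*

$$\|f^\dagger-f^{(l)}\|^2=\sum_{k\in\mathbf K}(1-\lambda_k)^{2l+1}\,|\langle f,\hat r_k\rangle|^2 . \tag{4.2}$$

**Proof:** Theorem 1 gives $\mathbf P_Tf^\dagger=g$, so $f^\dagger$ is a fixed point of the iteration and $f^\dagger-f^{(0)}=\mathbf Q_Tf^\dagger$. Since $\mathbf P_J\mathbf Q_T=I-A$ on $\mathcal P_J$, induction yields

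$$f^\dagger-f^{(l)}=\mathbf Q_T(I-A)^lf^\dagger .$$

For $h\in\mathcal P_J$ we have $\|\mathbf Q_Th\|^2=\langle(I-A)h,h\rangle$. Expanding $f^\dagger$ in the orthonormal eigenfunctions $\hat r_k$ now gives (4.2). The sum tends to zero because $0<\lambda_k\le1$ and $\sum_k|\langle f,\hat r_k\rangle|^2\le\|f\|^2$. □

## 5 Conclusion

The decomposition theorem of Lin and Kuo rests on one property of the scale-limited model: the basis functions have finite total energy in the observation interval. Given this property, the two inequalities (2.4) and (2.5) prove the theorem without the theory of compact operators. The reconstruction formula, the completeness of the eigenfunctions and the convergence of noise-free extrapolation then follow directly.
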